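# TWO ENVIRONMENTS ARE NOT ENOUGH: SHARP LIMITS ON SIGNED CAUSAL EFFECTS UNDER GAUSSIAN VARIANCE SHIFTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem identifies the expected positive and negative parts of a confounded random slope from three variance-shift environments with unknown scales. Besides regularity conditions, it assumes an independent symmetric disturbance and a baseline independent of the slope's amplitude. We show that, under these assumptions, the third environment cannot be dropped, and we measure what is lost without it. For a Gaussian disturbance, two environments with treatment standard deviations $\sigma_1<\sigma_2$ determine the mean absolute slope up to the factor $\Gamma=\sqrt{(\sigma_2+\sigma_1)/(\sigma_2-\sigma_1)}$. This factor is exact in the worst case, even when the full joint laws of treatment and outcome are known. For an unknown symmetric disturbance, the worst-case factor lies between $\Gamma$ and $3\Gamma$. We also find the minimax error with three environments, assuming a Gaussian disturbance, known treatment variances, bounded moments, and a Gaussian lower bound on the baseline characteristic function. It has order $1/\log n+\min\{1,(n\delta^2)^{-1/8}\}$, where $n$ is the sample size per environment and $\delta$ measures the separation of the middle variance from the other two.

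## 1 INTRODUCTION

A commodity market passes from a calm period to a volatile one. Can the two periods reveal how much of a positive average effect on a producer's shares is offset by negative effects? *Beyond Average Effects* (Anonymous, 2027; hereafter BAE) studies this question for a random causal slope $B$ under latent confounding. Two environments identify $\mu=\mathbb E B$ and $q=\mathbb E B^2$. The signed effects also require $t=\mathbb E|B|$, which these moments confine only to $[|\mu|,\sqrt q]$.

Theorem 3 of BAE identifies $t$ by adding distributional assumptions and a third environment, and leaves their necessity open. There is reason to suspect that the third environment is redundant. Its role in the proof is to recover the ratio of two disturbance scales, and that step uses only marginal cumulants. The joint law of treatment and outcome contains more information. When the slope is independent of the pair of latent baselines, two environments do suffice (Proposition 1). We show that this improvement does not extend to the model of BAE.

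Contributions. **First, observable bounds from two environments.** Under the other assumptions of BAE and a Gaussian disturbance, $t$ lies in an observable interval whose endpoints differ by a factor of at most $\Gamma$. These bounds can establish that effects of both signs are present when $\mu\ne0$, which the moment bounds cannot do. **Second, a matching construction.** For every finitely supported slope law and every pair of distinct treatment variances, we build observationally equivalent models whose values of $t$ fill that interval to any prescribed accuracy. It follows that $\Gamma$ cannot be reduced. Allowing any symmetric disturbance increases the worst-case factor at most threefold. **Third, the statistical value of a third environment.** On a regular Gaussian-disturbance class with known treatment variances, we determine the minimax rate jointly in the sample size and the position of the middle variance.

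## 2 Empirical Motivation: Three Periods, Nearly Two Variances

The tin-futures application of BAE has three periods, with treatment variances 1.16, 1.04 and 3.56 before conditioning on the state. Its main specification pools the first two, leaving variances 1.07 and 3.56. An analyst thus has either two environments, or three of which two nearly coincide. For these variances, the quantities governing the two cases are $\Gamma\approx1.85$ and $\delta\approx0.045$.

BAE also reports that its estimator of $t$ has a bias that persists as the simulated sample grows, and traces it to truncation of a Fourier integral. This raises the question of how accurate any other estimator could be.

## 3 Problem Setup and Model

Structural assignments. We condition on one pretreatment state and suppress it. Potential outcomes are $Y(x)=A+Bx$. With $C=A+BU$, environment $e$ produces

$$X_e=U+s_e\eta,\qquad Y_e=C+s_eB\eta. \tag{1}$$

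Write $v_e=\operatorname{Var}(X_e)$, and $\varphi_Z$ for the characteristic function of $Z$.

**Assumption 1** (Stability). *The law of $(U,C,B,\eta)$ is common to all environments. The scales $s_e>0$ are unknown constants.*

**Assumption 2** (Disturbance). *$\eta$ is symmetric, has variance one, and is independent of $(U,C,B)$.*

**Assumption 3** (Separability). *$C\perp|B|$.*

**Assumption 4** (Regularity). *$U,C,B,\eta$ have finite fourth moments, and $\varphi_{X_e},\varphi_{Y_e}$ have no real zeros.*

Let $\mathcal S$ be the class of models satisfying these assumptions, and $\mathcal G$ the subclass with $\eta\sim N(0,1)$. By Theorem 3 of BAE, three distinct treatment variances identify $t$ in $\mathcal S$.

Causal targets. The signed effects are $P=\mathbb E B_+=(t+\mu)/2$ and $N=\mathbb E(-B)_+=(t-\mu)/2$.

Observable information. Two models are *equivalent* if they give the same joint law of $(X_e,Y_e)$ in each environment. We take $v_1<v_2$. Dividing $X$ and $Y$ by a common constant leaves $B$ unchanged, so we normalize $v_2-v_1=1$. Then $s_1^2=\tau$ and $s_2^2=\tau+1$ for an unknown $\tau\in(0,v_1]$. Equivalent models share $\mu=\mathbb E X_2Y_2-\mathbb E X_1Y_1$ and $q=\mathbb E Y_2^2-\mathbb E Y_1^2$. Define

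$$\bar r=\frac{v_1}{v_2},\qquad \Gamma=\sqrt{\frac{1+\sqrt{\bar r}}{1-\sqrt{\bar r}}}=\sum_{j\ge0}\sqrt{(1-\bar r)\bar r^{\,j}}. \tag{2}$$

## 4 Identification Theory

This section uses two environments. We first bound $t$ (Theorem 1), then construct equivalent models that span the bounds (Theorem 2), and finally obtain the worst-case factor (Theorem 3). Appendix A contains the proofs.

Observable bounds. For $x\ge0$ and $0\le r<1$, with $0^0=1$, put

$$Q(x)=\frac{\varphi_{Y_2}(\sqrt{2x})}{\varphi_{Y_1}(\sqrt{2x})},\qquad L_r(x)=\prod_{j\ge0}Q\big((1-r)r^jx\big),\qquad \Theta(r)=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-L_r(x)}{x^{3/2}}\,dx.$$

In $\mathcal G$, $\Theta(r)$ is the value of $t$ that an analyst would report on the guess $s_1^2/s_2^2=r$.

**Theorem 1** (Two-environment bounds). *Every model in $\mathcal G$ satisfies*

$$\Theta(0)\le t\le\Theta(\bar r)\le\min\{\Gamma\,\Theta(0),\sqrt q\}.$$

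For example, keep only the two extreme environments of the baseline design in Section 5.2 of BAE. Their variances are 0.3625 and 4.1125, so $\Gamma<1.36$. Since $t=1$ and $\mu=0.4225$, the observable lower bound $(\Theta(0)-\mu)/2$ for $N$ exceeds 0.15. The moment bounds give $[0,0.372]$.

Equivalent models. For a finitely supported law $\nu$, let $\beta_0,\beta_1,\dots$ be independent draws from $\nu$ and set

$$t_\nu(r)=\mathbb E\Big[\Big((1-r)\sum_{j\ge0}r^j\beta_j^2\Big)^{1/2}\Big].$$

In particular, $t_\nu(0)=\mathbb E|\beta_0|$.

**Theorem 2** (Filling the bounds). *Fix a finitely supported $\nu$, variances $0<v_1<v_2$, and $\varepsilon>0$. There is a finite family of equivalent models in $\mathcal G$, with these treatment variances, such that:*

- *(C1) one model has $B\sim\nu$;*
- *(C2) every point of $[t_\nu(0),t_\nu(\bar r)]$ is within $\varepsilon$ of the value of $t$ in some model;*
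- *(C3) $|\Theta(r)-t_\nu(r)|\le\varepsilon$ for $r=0$ and $r=\bar r$.*

*In each model, $B$ has finite support, $B\perp C$, and $B\perp U$.*

The construction has two parts. Replacing $B^2$ by a geometrically weighted average of independent copies can raise $t$, while a change of scales and baseline preserves the outcome laws. The sign of $B$ is then chosen so that the joint laws are preserved too.

Let $\Gamma_{\mathcal G}$ be the supremum of $\tilde t/t$ over equivalent pairs in $\mathcal G$ with variances $v_1,v_2$ and $q>0$. Define $\Gamma_{\mathcal S}$ in the same way for $\mathcal S$.

**Theorem 3** (Worst-case factor). *For all $0<v_1<v_2$,*

$$\Gamma_{\mathcal G}=\Gamma,\qquad \Gamma\le\Gamma_{\mathcal S}\le\min\{\Gamma^3,3\Gamma\}.$$

The ambiguity therefore disappears as $v_1/v_2\to0$, for any disturbance allowed in $\mathcal S$. In the opposite limit it can cover the whole moment set.

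**Corollary 1** (Return of the moment bounds). *Fix $0<\mu<\sqrt q$ and $\varepsilon>0$. If $v_1/v_2$ is sufficiently close to one, there are equivalent models in $\mathcal G$ with slope moments $(\mu,q)$ whose values of $N$ include $0$ and are $\varepsilon$-dense in $[0,(\sqrt q-\mu)/2]$.*

Relation to joint independence. In Theorem 2 the slope is independent of each baseline separately, but may be related to their dependence. This feature is necessary.

**Proposition 1.** *Within the subclass of $\mathcal S$ with $B\perp(U,C)$, two environments with distinct treatment variances identify $P$ and $N$.*

## 5 Estimation with a Third Environment

Design. Add an environment with $v_3\in[v_1,v_2]$, and put

$$\delta=\frac{(v_3-v_1)(v_2-v_3)}{(v_2-v_1)^2}.$$

The treatment variances are known, and each environment supplies an independent i.i.d. sample of size $n$. Fix $K\ge3v_1^2+1$. Let $\mathcal G(K)$ consist of the models in $\mathcal G$ with these three variances and

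$$\mathbb E[U^4+C^8+B^8]\le K,\qquad |\varphi_C(u)|\ge e^{-Ku^2}\quad(u\in\mathbb R).$$

**Theorem 4** (Minimax rate). *For all $n\ge3$ and $v_3\in[v_1,v_2]$,*

$$\inf_{\hat N}\ \sup_{\mathcal G(K)}\ \mathbb E|\hat N-N|\ \asymp\ \frac1{\log n}+\min\{1,(n\delta^2)^{-1/8}\},$$

*with constants depending only on $v_1$ and $K$. The minimum equals one when $\delta=0$. The same rate holds for $P$ and $t$.*

Interpretation. As $n\to\infty$, uniform consistency on this class is possible exactly when $n\delta^2\to\infty$. Even with well-separated variances, no estimator has a uniform polynomial rate. The logarithmic lower bound persists when the scales and the law of $(U,C)$ are known. Appendix B gives the proof.

## 6 Related Work

Identification from environmental variation. The model, the moment bounds and the three-environment theorem are due to BAE, which builds on identification through heteroskedasticity (Rigobon, 2003). Kivva et al. (2025) give identification and nonidentification results for a constant effect with two environments. Kolesár & Plagborg-Møller (2024) show that heteroskedasticity leaves very large identified sets for nonlinear responses. Our examples keep linearity and every distributional assumption of BAE.

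Signed effects and random coefficients. Kawakami & Tian (2026) identify and bound positive and negative contributions under conditional exogeneity. Hermann & Holzmann (2021) study which coefficient moments are identified when regressors have finite support. In our setting the obstacle is instead an unknown scale ratio.

Deconvolution and proof techniques. Products of characteristic-function ratios appear in two-level deconvolution with a known scale ratio (Meister et al., 2010). As BAE notes, that ratio is not identified in general in the univariate model. What is new here is the equivalence of the *joint* laws, the exact factor, and the rate. Our geometric sums are the classical $c$-decomposable laws and their truncations. Our sign rule is the dithered quantizer of signal processing (Schuchman, 1964). The logarithmic lower bound uses the moment-matching method of Lepski et al. (1999) and Cai & Low (2011).

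## 7 Limitations and Conclusion

Three is the smallest number of environments that identifies the signed effects throughout $\mathcal S$. With two environments and a Gaussian disturbance, the worst-case ambiguity in $t$ is exactly $\Gamma$. Three limitations remain. First, a particular observed law may admit a smaller set than Theorem 1 gives. Second, we bound $\Gamma_{\mathcal S}$ without finding its exact value. Third, the estimator attaining Theorem 4 searches over an infinite model class, and we make no claim about its computational cost.

## A Proofs of the Identification Results

### A.1 The observable bounds

Since $\varphi_\eta$ is even, $\varphi_{Y_e}(u)=\mathbb E[e^{iuC}\varphi_\eta(s_eu|B|)]$. Assumptions 2 and 3 therefore give, as in BAE,

$$\varphi_{X_e}(u)=\varphi_U(u)\varphi_\eta(s_eu),\qquad \varphi_{Y_e}(u)=\varphi_C(u)\varphi_{B\eta}(s_eu). \tag{3}$$

**Proof of Theorem 1.** Let $L(x)=\mathbb Ee^{-xB^2}$. The identity $\int_0^\infty(1-e^{-xb^2})x^{-3/2}dx=2\sqrt\pi|b|$ gives

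$$t=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-L(x)}{x^{3/2}}\,dx. \tag{4}$$

For $a\ge0$ put $Q_a(y)=L((a+1)y)/L(ay)\in(0,1]$. By (3), $Q=Q_\tau$. Since $\log L$ is convex, $Q_a(y)$ is nondecreasing in $a$. Together with Jensen's inequality, this yields

$$e^{-qy}\le L(y)=Q_0(y)\le Q(y)\le Q_{v_1}(y). \tag{5}$$

If $r=a/(a+1)$ and $y_j=(1-r)r^jx$, then

$$Q_a(y_j)=\frac{L(r^jx)}{L(r^{j+1}x)},\qquad\text{so}\qquad \prod_{j\ge0}Q_a(y_j)=L(x). \tag{6}$$

Taking $a=v_1$ in (6) and using (5), we obtain

$$e^{-qx}\le L_{\bar r}(x)\le L(x)\le Q(x)=L_0(x).$$

Integration gives $\Theta(0)\le t\le\Theta(\bar r)\le\sqrt q$. Finally, $1-L_{\bar r}(x)\le\sum_j\{1-Q((1-\bar r)\bar r^{\,j}x)\}$. After a change of variables, the $j$th term contributes $\sqrt{(1-\bar r)\bar r^{\,j}}\,\Theta(0)$. By (2), $\Theta(\bar r)\le\Gamma\Theta(0)$. □

### A.2 The equivalent models

**Proof of Theorem 2.** Fix $a\in(0,\bar r)$ and an integer $M\ge1$. Put $b=a^M$. For $m=1,\dots,M$, define

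$$r_m=b^{1/m}\le a,\qquad \tau_m=\frac{r_m}{1-r_m}<v_1.$$

Model $m$ will have squared scales $\tau_m$ and $\tau_m+1$. Below, $\zeta,\zeta_0,\zeta_1,\dots$ are independent copies of $(\beta,\beta^2)$ with $\beta\sim\nu$.

*1. The amplitude.* Define the weighted average

$$Z_m=(\bar B_m,S_m)=\frac{1-r_m}{1-b}\sum_{j=0}^{m-1}r_m^j\zeta_j.$$

The weights sum to one, so $|\bar B_m|\le\sqrt{S_m}$. Let $G_1,\dots,G_M$ be independent of each other and of the preceding variables, with

$$G_m\overset d=\frac1{1-b}\sum_{j=1}^{m-1}r_m^j\zeta_j.$$

Set $G=\sum_kG_k$ and $H_m=\sum_{k\ne m}G_k$. Apart from the factor $1/(1-b)$, the coefficients of $\tau_mZ_m$ are $r_m,\dots,r_m^{m-1},b$. Those of $(\tau_m+1)Z_m$ are $1,r_m,\dots,r_m^{m-1}$. Hence

$$H_m+\tau_mZ_m\overset d=G+\frac b{1-b}\zeta,\qquad H_m+(\tau_m+1)Z_m\overset d=G+\frac1{1-b}\zeta. \tag{7}$$

Neither law depends on $m$.

*2. The sign.* Let $\mathcal R$ be the finite set of positive values taken by any $\sqrt{S_m}$. Draw independent variables $D_R\sim\mathrm{Unif}[-R,R]$ for $R\in\mathcal R$, independently of everything above, and put $D=\sum_RD_R$. In model $m$, set $B=0$ if $S_m=0$. On the event $\sqrt{S_m}=R>0$, set

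$$B=\begin{cases}R,&D_R<\bar B_m,\\-R,&D_R\ge\bar B_m.\end{cases}$$

Thus $B^2=S_m$. Condition on $(Z_m,H_m)$ with $\sqrt{S_m}=R$. The map $D_R\mapsto D_R+B-\bar B_m$ translates $[-R,\bar B_m)$ onto $[-\bar B_m,R)$, and translates $[\bar B_m,R]$ onto $[-R,-\bar B_m]$. It therefore preserves the uniform law. Consequently

$$D^*=D+B-\bar B_m$$

has the law of $D$ and is independent of $(Z_m,H_m)$. The case $S_m=0$ is included, since then $D^*=D$.

*3. The baselines.* Define

$$(F,V)=H_m+\big(D-\tau_m(B-\bar B_m),\,0\big).$$

Both coordinates are bounded, $V\ge0$, and $V\perp B$. Given all the preceding variables, draw

$$(U,C)\sim N\left(0,\begin{pmatrix}v_1-\tau_m&F\\F&\sigma^2+V\end{pmatrix}\right),$$

where $\sigma^2$ is common to all models and large enough to make every such matrix positive definite. Set $A=C-BU$ and draw $\eta\sim N(0,1)$ independently.

The conditional law of $U$ is fixed, so $U\perp B$. The conditional law of $C$ depends only on $V$, so $C\perp B$. All moments are finite. Each $X_e$ and $Y_e$ is a mixture of centered normals and so has a positive characteristic function. The model belongs to $\mathcal G$.

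*4. Equivalence.* Given $(F,V,B)$, the pair $(X_e,Y_e)$ is centered normal with covariance

$$\begin{pmatrix}v_e&F+s_e^2B\\F+s_e^2B&\sigma^2+V+s_e^2B^2\end{pmatrix}.$$

Its law is thus determined by that of $(F,V)+s_e^2(B,B^2)$. By construction,

$$\begin{aligned}(F,V)+\tau_m(B,B^2)&=H_m+\tau_mZ_m+(D,0),\\(F,V)+(\tau_m+1)(B,B^2)&=H_m+(\tau_m+1)Z_m+(D^*,0).\end{aligned} \tag{8}$$

By (7) and step 2, neither law depends on $m$. The models are equivalent. For $m=1$ we have $|\bar B_1|=\sqrt{S_1}$, so $B=\bar B_1\sim\nu$ almost surely. This proves (C1).

*5. The values of $t$.* Let $\nu$ be supported in $[-R_0,R_0]$, and write $S(r)=(1-r)\sum_jr^j\beta_j^2$. Splitting this series after $m$ terms gives $S(r_m)\overset d=(1-b)S_m+bS'$ with $S'\in[0,R_0^2]$. Hence

$$\big|\mathbb E\sqrt{S_m}-t_\nu(r_m)\big|\le R_0\sqrt b.$$

The function $t_\nu$ is continuous on $[0,\bar r]$. As $M\to\infty$, we have $b\to0$, and the points $r_m=a^{M/m}$ become dense in $[0,a]$. Choose $a$ close to $\bar r$ and then $M$ large. The intermediate value theorem gives (C2).

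Let $\Lambda_r$ be the Laplace transform of $S(r)$. Computing $L_r$ in model 1 gives

$$L_r(x)=\frac{\Lambda_r(x/(1-b))}{\Lambda_r(bx/(1-b))}\longrightarrow\Lambda_r(x)\qquad(b\to0).$$

By (5), $0\le1-L_r(x)\le\min\{1,qx\}$. Dominated convergence gives (C3). □

**Proof of Corollary 1.** Let $\nu$ put mass $\mu^2/q$ at $q/\mu$ and the rest at zero. It has moments $(\mu,q)$, with $N=0$ and $t_\nu(0)=\mu$. The variable $S(r)$ has mean $q$ and variance $\operatorname{Var}(\beta^2)(1-r)/(1+r)$. Thus $t_\nu(r)\to\sqrt q$ as $r\to1$, and Theorem 2 applies. □

### A.3 The worst-case factor

**Proof of Theorem 3.**

*1. Gaussian disturbances.* Equivalent models share $\Theta(0)$, so Theorem 1 gives $\Gamma_{\mathcal G}\le\Gamma$. For the converse, let $\nu$ be Bernoulli$(p)$, so that $t_\nu(0)=p$. Restricting to the events on which exactly one of $\beta_0,\dots,\beta_{J-1}$ is nonzero gives

$$\frac{t_\nu(\bar r)}p\ge(1-p)^{J-1}\sum_{j<J}\sqrt{(1-\bar r)\bar r^{\,j}}.$$

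Apply Theorem 2 with $\varepsilon=p^2$, let $p\to0$, and then let $J\to\infty$. This proves $\Gamma_{\mathcal S}\ge\Gamma_{\mathcal G}\ge\Gamma$.

*2. Reduction for general disturbances.* Take equivalent models in $\mathcal S$ with $q>0$, and mark the second by tildes. The ratios $\rho=s_1/s_2$ and $\tilde\rho$ are at most $\bar\rho=\sqrt{\bar r}$. Let $T$ be either $s_2\eta$ or $s_2B\eta$, and let $\tilde T$ be its counterpart, drawn independently.

Both variables are symmetric. By (3) and Assumption 4 their characteristic functions have no zeros, so these functions are positive. Equivalence and (3) give $\varphi_T(u)/\varphi_T(\rho u)=\varphi_{\tilde T}(u)/\varphi_{\tilde T}(\tilde\rho u)$, that is,

$$T+\tilde\rho\tilde T\overset d=\rho T+\tilde T. \tag{9}$$

Put $m=\mathbb E|T|$, $\tilde m=\mathbb E|\tilde T|$ and $x=\tilde m/m$. Since $t=\mathbb E|s_2B\eta|/\mathbb E|s_2\eta|$, the ratio $\tilde t/t$ is the quotient of the values of $x$ for the two choices of $T$. It suffices to confine $x$ to an interval depending only on $(\rho,\tilde\rho)$ and to bound the ratio of its endpoints.

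*3. The case $\bar\rho\le1/2$.* Jensen's inequality and (9) give $\tilde m\le\mathbb E|\rho T+\tilde T|\le m+\tilde\rho\tilde m$. With the symmetric inequality, this yields $1-\rho\le x\le(1-\tilde\rho)^{-1}$. The endpoint ratio is at most $(1-\bar\rho)^{-2}$. This is at most $\Gamma^3$, because

$$(1+\bar\rho)^3(1-\bar\rho)=1+2\bar\rho-2\bar\rho^3-\bar\rho^4\ge1.$$

In this case $\Gamma^3\le3\Gamma$.

*4. The case $\bar\rho\ge1/2$.* Label the models so that $\lambda=(1-\rho)/(1-\tilde\rho)\ge1$. Let $m_+=\mathbb E|T+\tilde T|\ge\max\{m,\tilde m\}$. The triangle inequality and (9) give

$$m_+-(1-\tilde\rho)\tilde m\le\mathbb E|\rho T+\tilde T|\le\rho m_++(1-\rho)\tilde m.$$

Thus $m_+-\tilde m\le\tilde m/\lambda$, and symmetrically $m_+-m\le\lambda m$. In particular, $1/2\le x\le1+\lambda$.

To improve the lower bound, define for $a\ge0$

$$g(a)=\tfrac12\mathbb E\big(|\tilde T+a|+|\tilde T-a|\big)-\tilde m=\frac2\pi\int_0^\infty\frac{1-\cos au}{u^2}\,\varphi_{\tilde T}(u)\,du.$$

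The equality follows from $|z|=\frac2\pi\int_0^\infty(1-\cos uz)u^{-2}du$. Clearly $g(a)\ge a-\tilde m$. Symmetry of $T$ and convexity of $g$ give $m_+-\tilde m=\mathbb Eg(|T|)\ge g(m)$.

For a positive integer $k$, we have $1-\cos kz\le k^2(1-\cos z)$. Since $\varphi_{\tilde T}>0$, it follows that $g(km)\le k^2g(m)$. Take $k=\lfloor3x\rfloor$, so that $x/k\in[1/3,2/3]$. Then

$$\frac1\lambda\ge\frac{g(m)}{\tilde m}\ge\frac{k-x}{k^2x}=\frac1{x^2}\cdot\frac xk\Big(1-\frac xk\Big)\ge\frac2{9x^2}.$$

Hence $\sqrt{2\lambda}/3\le x\le1+\lambda$. The endpoint ratio increases with $\lambda\in[1,(1-\bar\rho)^{-1}]$, so it is at most

$$3\Gamma\,\frac{2-\bar\rho}{\sqrt{2(1+\bar\rho)}}\le3\Gamma\le\Gamma^3.\qquad\square$$

**Proof of Proposition 1.** If $q=\mu^2$, then $t=|\mu|$. Otherwise, use that $(X_e,Y_e)$ is the sum of the independent vectors $(U,C)$ and $s_e(\eta,B\eta)$. We have $\operatorname{cum}(\eta,\eta,B\eta,B\eta)=q\mathbb E\eta^4-q-2\mu^2$. Additivity of cumulants gives

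$$\operatorname{cum}(X_e,X_e,Y_e,Y_e)-q\operatorname{cum}(X_e,X_e,X_e,X_e)=\text{constant}+2(q-\mu^2)s_e^4.$$

The environment contrast identifies $s_2^4-s_1^4=2\tau+1$, and hence $\rho$. For either choice of $T$ above, the observed ratio $\varphi_T(u)/\varphi_T(\rho u)$ now determines $\varphi_T$ by a telescoping product. This identifies $t$. □

## B Statistical Supplement: Proof of Theorem 4

Implicit constants and the positive constants $c,c_0,c_1$ depend only on $v_1$ and $K$. Write $v_3=v_1+\alpha$, so that $\delta=\alpha(1-\alpha)$.

It suffices to treat $t$. The sample version of $\mathbb E X_2Y_2-\mathbb E X_1Y_1$ estimates $\mu$ with mean absolute error $\lesssim n^{-1/2}$, and every model used in the lower bounds has $\mu=0$.

### B.1 Lower bounds

We use the two-point inequality. If two models give sample laws at total variation distance at most $1/2$, every estimator has mean absolute error at least $|t-\tilde t|/4$ in one of them.

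Fix $\sigma^2=1/10$. Let $f_v(z;a,b)$ be the centered bivariate normal density with variances $v$ and $\sigma^2+b$ and covariance $a$. Write $\|z\|_v^2=z_1^2/v+z_2^2/\sigma^2$. By continuity of matrix inversion, there is $\varepsilon_0>0$ such that, uniformly in $v\in[v_1,v_2]$, the function $f_v$ is holomorphic near the complex set $|a|,|b|\le\varepsilon_0$ and there satisfies

$$|f_v|\lesssim e^{-0.45\|z\|_v^2},\qquad f_v\gtrsim e^{-0.55\|z\|_v^2}\quad\text{when }a,b\text{ are real}. \tag{10}$$

*1. The logarithmic term.* We use Lemma 1 of Cai & Low (2011), together with Bernstein's theorem as stated there. For every even $J\ge2$, there are two symmetric laws on $[-1,1]$ whose first $J$ moments agree and whose absolute first moments differ by at least $c/J$.

Scale these laws by a small fixed $h$ and use them for $B$. Take $\tau=v_1/2$, $U\sim N(0,v_1/2)$ and $C\sim N(0,\sigma^2)$, with $U,C,B$ independent. Both models belong to $\mathcal G(K)$.

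Given $B=\beta$, the observed density is $f_{v_e}(z;s_e^2\beta,s_e^2\beta^2)$. For small $h$, the first bound in (10) applies to all complex $|\beta|\le2h$. By Cauchy's estimates, the Taylor remainder after degree $J$ is $\lesssim2^{-J}e^{-0.45\|z\|_{v_e}^2}$ on $[-h,h]$. The Taylor polynomials have equal expectations under the two laws, so the full samples are at total variation distance $\lesssim n2^{-J}$. A suitable $J\asymp\log n$ gives the lower bound $c/\log n$.

*2. The polynomial term.* Use the variables $(B,F,V)$ of Appendix A.2 with $M=2$, $r_2=\bar r/2$, and $\nu$ uniform on $\{0,1\}$. Their mean absolute slopes are $1/2$ and $(1+\sqrt{w_0}+\sqrt{w_1})/4>1/2$, where $w_0,w_1$ are the weights in $Z_2$.

Replace $(B,F,V)$ by $(h\varsigma B,h\varsigma F,h^2V)$, where $\varsigma$ is an independent fair sign, and build $(U,C)$ as before with $\sigma^2=1/10$. For all sufficiently small $h>0$, both models belong to $\mathcal G(K)$. They agree in environments 1 and 2, and their values of $t$ differ by a fixed multiple of $h$.

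In terms of the original variables of model $m$, put $F_\omega=F+(\tau_m+\omega)B$ and $V_\omega=V+(\tau_m+\omega)B^2$. Let $\Phi(\omega,h;z)$ be the difference between the two models of

$$\mathbb E f_{v_3}(z;h\varsigma F_\omega,h^2V_\omega).$$

At $\omega=\alpha$ this is the difference of their densities in environment 3. For a small fixed $h_0$, the function $\Phi$ is holomorphic near $|\omega|\le2$, $|h|\le h_0$, and obeys the first bound in (10). By (8), it vanishes at $\omega=0$ and $\omega=1$. It is even in $h$ and vanishes at $h=0$.

Its coefficient of $h^2$ is a linear combination of the between-model differences in $\mathbb EF_\omega^2$ and $\mathbb EV_\omega$. Both differences are affine in $\omega$, because the models share $\mathbb EB^2$. Both vanish at $0$ and $1$, so they vanish identically. Therefore $\Phi/\{\omega(1-\omega)h^4\}$ is holomorphic, and the maximum principle gives

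$$|\Phi(\alpha,h;z)|\lesssim\delta h^4e^{-0.45\|z\|_{v_3}^2}.$$

By the second bound in (10), the $\chi^2$ divergence for one observation in environment 3 is $\lesssim\delta^2h^8$. Taking $h=c\min\{1,(n\delta^2)^{-1/8}\}$ with $c$ small keeps the sample laws within total variation distance $1/2$. This gives the second term.

### B.2 Upper bound

Since $t$ is bounded on $\mathcal G(K)$, we may assume that $\delta>0$ and that $n$ is large. Put $k=\log n$, and let $\kappa_e$ be the fourth cumulant of $Y_e$. For two models in the class, define the pseudometric

$$d=\sum_{e=1}^3|\kappa_e-\tilde\kappa_e|+k^{-1/2}\sum_{e=1}^2\ \sup_{0\le u\le\sqrt k}|\varphi_{Y_e}(u)-\tilde\varphi_{Y_e}(u)|.$$

Steps 1–4 show that

$$d\le n^{-1/3}\quad\Longrightarrow\quad|t-\tilde t|\lesssim(d/\delta)^{1/4}+1/k. \tag{11}$$

Label the models so that $\tau\le\tilde\tau$. Put $r=\tilde\tau/(\tilde\tau+1)$ and $y_j=(1-r)r^jx$. The functions $L,Q,L_r$ refer to the first model.

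*1. The scales.* Let $\xi=\operatorname{Var}(B^2)$. By (3), $\kappa_e$ equals a constant plus $3\xi s_e^4$. Hence

$$\kappa_2-\kappa_1=3\xi(2\tau+1),\qquad \alpha(\kappa_2-\kappa_1)-(\kappa_3-\kappa_1)=3\xi\delta.$$

It follows that $|\xi-\tilde\xi|+|\xi\tau-\tilde\xi\tilde\tau|\lesssim d/\delta$. Since $\tilde\tau\le v_1$, we obtain $\xi(\tilde\tau-\tau)\lesssim d/\delta$.

*2. The cost of a wrong scale.* Let $\ell=\log L$. Then $\ell''(y)$ is the variance of $B^2$ under the weight $e^{-yB^2}/L(y)$, so $0\le\ell''(y)\le\xi/L(x)$ for $y\le x$. Moreover,

$$\log\frac{Q_{\tilde\tau}(y_j)}{Q_\tau(y_j)}=y_j^2\int_\tau^{\tilde\tau}\!\!\int_0^1\ell''((a+b)y_j)\,db\,da,$$

and every argument of $\ell''$ is at most $x$. Sum over $j$, using (6) and $\sum_jy_j^2\le x^2$. This gives

$$0\le L(x)-L_r(x)\le L(x)\log\frac{L(x)}{L_r(x)}\le\xi(\tilde\tau-\tau)x^2\lesssim\frac d\delta\,x^2. \tag{12}$$

*3. Extrapolation.* Define

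$$\Delta(y)=L((\tau+1)y)\,\tilde L(\tilde\tau y)-L(\tau y)\,\tilde L((\tilde\tau+1)y).$$

This function is holomorphic and bounded by 2 on $\Re y>0$. For real $y\ge0$ it equals $L(\tau y)\tilde L(\tilde\tau y)\{Q(y)-\tilde Q(y)\}$, so $|\Delta(y)|\lesssim y$ by (5).

The class conditions and (5) give $|\varphi_{Y_1}(\sqrt{2y})|\ge e^{-c_1y}$. Since $\tilde Q\le1$, we have $|Q-\tilde Q|(y)\le\sqrt k\,d\,e^{c_1y}$ for $y\le k/2$. Thus $|\Delta|\le n^{-1/4}$ on $[0,c_0k]$, for small $c_0$ and large $n$.

We use the two-constants theorem (Ransford, 1995, Section 4.3). A holomorphic function bounded by 2 on a domain, with boundary modulus at most $\epsilon\le1$ on a set of harmonic measure $w$ seen from $y$, has modulus at most $2\epsilon^w$ at $y$. Apply it to the right half-plane slit along $(0,c_0k]$. The conformal map $y\mapsto\sqrt{y^2-c_0^2k^2}$ shows that, from a real $y>c_0k$, the slit has harmonic measure $\frac2\pi\arcsin(c_0k/y)$. Hence $|\Delta(y)|\le2e^{-ck^2/y}\lesssim(y/k^2)^4$ for such $y$.

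For $y\le c_0k$, the geometric mean of the two earlier bounds gives $|\Delta(y)|\lesssim n^{-1/8}\sqrt y$. Since $\sum_jy_j^4\le x^4$ and $\sum_j\sqrt{y_j}\le\Gamma\sqrt x$, we conclude that

$$\sum_j|\Delta(y_j)|\le\mathcal E(x),$$

where $\mathcal E(x)$ is a constant multiple of $x^4k^{-8}+n^{-1/8}\sqrt x$.

*4. Comparing the products.* By (6), $\tilde L(x)=\prod_j\tilde Q(y_j)$ and $\prod_{i>j}\tilde Q(y_i)=\tilde L(\tilde\tau y_j)$. Replacing one factor at a time gives

$$|L_r(x)-\tilde L(x)|\le\sum_j|Q-\tilde Q|(y_j)\,\tilde L(\tilde\tau y_j)=\sum_j\frac{|\Delta(y_j)|}{L(\tau y_j)}\le\frac{\mathcal E(x)}{L(x)}.$$

We claim that $|L_r(x)-\tilde L(x)|\le2\sqrt{\mathcal E(x)}$. This is immediate unless $L(x)<\sqrt{\mathcal E(x)}<1$. In that case choose $x_0<x$ with $L(x_0)=\sqrt{\mathcal E(x)}$. Then

$$\tilde L(x)\le\tilde L(x_0)\le L_r(x_0)+\frac{\mathcal E(x_0)}{L(x_0)}\le2\sqrt{\mathcal E(x)},$$

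while $0\le L_r(x)\le L(x)<\sqrt{\mathcal E(x)}$. The claim follows.

For $x\ge k^{-2}$ and large $n$, we have $\mathcal E(x)\lesssim x^4k^{-8}$. Together with (12), this gives

$$|L(x)-\tilde L(x)|\lesssim\min\{1,(d/\delta+k^{-4})x^2\}.$$

For $x\le k^{-2}$, use $|L(x)-\tilde L(x)|\lesssim x$. Substituting both bounds into (4) proves (11).

*5. The estimator.* Estimate $\varphi_{Y_e}$ by the empirical characteristic function $\hat\varphi_e$. Estimate $\kappa_e$ from the first four sample moments, each clipped to its known bounded range. The eighth-moment bound gives mean absolute error $\lesssim n^{-1/2}$ for $\kappa_e$. Also,

$$\mathbb E\sup_{0\le u\le\sqrt k}|\hat\varphi_e-\varphi_{Y_e}|\le\int_0^{\sqrt k}\mathbb E|\hat\varphi_e'-\varphi_{Y_e}'|\,du\le\sqrt{k\,\mathbb EY_e^2/n}.$$

The empirical summaries are therefore at expected $d$-distance $\lesssim n^{-1/2}$ from the truth.

The summaries lie in a separable normed space, so $\mathcal G(K)$ contains a $d$-dense sequence. Select the first member whose distance from the empirical summaries is within $n^{-1/2}$ of the infimum, and let $\hat t$ be its mean absolute slope. Its distance $d$ from the true model satisfies $\mathbb Ed\lesssim n^{-1/2}$, so $\Pr(d>n^{-1/3})\lesssim n^{-1/6}$. By (11), Jensen's inequality, and boundedness of $t$ and $\hat t$,

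$$\mathbb E|\hat t-t|\lesssim\frac1{\log n}+\min\{1,(n\delta^2)^{-1/8}\}.\qquad\square$$
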